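\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RN}{\operatorname{RN}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\title{Computing Very Large Integer Powers in\\Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Algorithm LogPower of Kornerup, Lef\`evre and Muller computes $x^n$ by
binary powering on pairs of floating-point numbers. Its known error bounds
are proportional to $n$, and give faithful rounding only for restricted
$n$. We assume radix $2$, precision $p\ge16$, rounding to nearest, and no
intermediate underflow or overflow. We bound the logarithmic relative error
by $5\cdot2^{-3p/2}\,|\ln x^n|$, plus a negligible term. In single, double
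and quadruple precision, the result is therefore faithful for \emph{every}
$n\ge1$ such that $x^n$ is in the normal range. For $p\ge53$, the constant
$5$ cannot be lowered below $1/7$. We also show that the worst-case error
of LogPower in double precision is smaller than that of ordinary binary
powering in quadruple precision, over the same inputs.
\end{abstract}

\section{Introduction}

We study the accuracy of the integer power function when the exponent is
very large. Throughout, $\F$ is the set of radix-$2$ floating-point numbers
of precision $p\ge16$, and $\eps=2^{-p}$. The function $\RN$ rounds to
nearest, with ties to even, and a fused multiply-add (fma) is available. We
assume that no intermediate result underflows or overflows. Thus $\F$ has
an unbounded exponent range, and the range of an actual format enters only
as a restriction on $x^n$. By symmetry we take $x>0$. A \emph{faithful
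rounding} of a real number is either its rounding upwards or its rounding
downwards.

Kornerup, Lef\`evre and Muller~\cite{KLM} compute $x^n$ with an algorithm
called LogPower, and bound its relative error by about $6n\eps^2$. Their
abstract announces that the result is always faithful. Their theorem proves
this in double precision for $n\le2^{49}$. However, $(1-2^{-53})^n$ is
still a normal double-precision number when $n=2^{62}$, and there the bound
exceeds $3000\eps$. Does the algorithm fail for such exponents, or is it
really always faithful?

The later analyses that we know of do not decide this. Kornerup et
al.~\cite{KLLLM} obtain correct rounding, and Graillat~\cite{Gra} obtains
faithful rounding, in both cases for bounded $n$. The error bound for one
multiplication of pairs has been lowered to $5\eps^2$ or $4\eps^2$,
depending on the algorithm~\cite{JMP,MR}, and to $3\eps^2$ for a dedicated
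squaring (see~\cite[Section~3.3]{SJ}). These results improve the constant
in front of $n\eps^2$, but $n\eps^2$ itself equals $512\eps$ in our
example.

We show that the error is at most about
\[
\min\bigl(1.51\,n\eps^2,\ 5\,\eps^{3/2}|\ln x^n|\bigr),
\]
and that for $p\ge53$ the second bound is attained within a constant
factor. In double precision, the largest relative error over all $x$ and
$n$ with $x^n$ in the normal range lies between $2^{-73}$ and $2^{-67.7}$.
The bound of~\cite{KLM} gives $2^{-40.9}$.

The reason is as follows. If $n$ is huge and $x^n$ is in range, then $x$ is
very close to $1$. The errors of the first squarings are amplified the
most, but these errors are far below $\eps^2$. The high-order word holds
the first two terms of the binomial expansion exactly, so the low-order
word is abnormally small. The one-word version of this observation is
known. The identity $\RN((1+\delta)^2)=1+2\delta$, for $1+\delta\in\F$ and
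$0\le\delta<\sqrt\eps$, is used by Graillat, Lef\`evre and
Muller~\cite[Lemma~3]{GLM} to prove a bound $(n-1)\eps$ for iterated
multiplication. It is also folklore that repeatedly squaring a number such
as $1.0000001$ on a calculator leaves about half of the digits correct.

We write $d(y)=|y-\RN(y)|$ for the distance from $y$ to $\F$, and use the
following standard facts:
\begin{itemize}
\item $d(y)\le\eps|y|$ and $d(y)\le\eps|\RN(y)|$;
\item if $|y|\le2^k$, then $d(y)\le2^{k-1}\eps$;
\item if $y$ is a multiple of $2^k$, then so is $\RN(y)$.
\end{itemize}
We also need two classical error-free transformations (see~\cite{KLM}). For
$a,b\in\F$, Fast2Mult$(a,b)$ uses the fma to return $\RN(ab)$ and
$ab-\RN(ab)$. If $|a|\ge|b|$, Fast2Sum$(a,b)$ returns $\RN(a+b)$ and
$a+b-\RN(a+b)$.

\section{The algorithms}

A \emph{double-word number} is a sum $a=a_h+a_l$ with $a_h,a_l\in\F$ and
$a_h=\RN(a)$. In particular, $|a_l|=d(a)\le\eps|a_h|$. All our double-word
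numbers are positive. The two algorithms below are those of~\cite{KLM}, and
$a\otimes b$ denotes the result of the first.

\begin{algorithm}[DblMult$(a,b)$]
\[
\begin{array}{l}
t:=\RN(a_lb_h);\\
s:=\RN(a_hb_l+t);\\
(c,w):=\mathrm{Fast2Mult}(a_h,b_h);\\
(c',v):=\mathrm{Fast2Sum}(c,s);\\
w':=\RN(w+v);\\
\mathbf{return}\ \mathrm{Fast2Sum}(c',w');
\end{array}
\]
\end{algorithm}

In each call to Fast2Sum, the second argument is at most $3\eps$ times the
first in magnitude. Both calls are therefore exact, and $a\otimes b$ is a
double-word number.

\begin{algorithm}[LogPower$(x,n)$, $x\in\F$, $n\ge1$]
\[
\begin{array}{l}
i:=n;\quad P:=1;\quad A:=x;\\
\mathbf{while}\ i>1\ \mathbf{do}\\
\quad\mathbf{if}\ i\bmod2=1\ \mathbf{then}\ P:=P\otimes A;\\
\quad A:=A\otimes A;\\
\quad i:=\lfloor i/2\rfloor;\\
\mathbf{end\ do};\\
\mathbf{return}\ P\otimes A;
\end{array}
\]
\end{algorithm}

Let $h$ and $l$ be the two words returned by LogPower. We measure errors
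logarithmically, so that they add:
\[
\E(x,n)=\ln\frac{h+l}{x^n},\qquad \rho(a,b)=\ln\frac{a\otimes b}{ab}.
\]
When $|\E|\le1$, the usual relative error differs from $\E$ by at most
$\E^2$. The number of ones in the binary expansion of $n$ is denoted by
$\nu(n)$.

\section{Error analysis}

\subsection{Error of function DblMult}

We first need a bound that shrinks with the low-order words.

\begin{lemma}\label{lem-graded}
Let $S=|a_hb_l|+|a_lb_h|$. Then
\begin{equation}\label{graded}
a\otimes b=ab-a_lb_l+\xi,\qquad
|\xi|\le\eps\,d(a_hb_h)+3.01\,\eps S.
\end{equation}
If $a=b$, then $s=2t$, and $3.01$ can be replaced by $2.01$.
\end{lemma}

\begin{proof}
Let $e=w'-(w+v)$. Then
\begin{equation}\label{exact}
a\otimes b=c'+w'=a_hb_h+s+e,
\end{equation}
so $\xi=(s-a_hb_l-a_lb_h)+e$. The first term is at most $(2\eps+\eps^2)S$
in magnitude. We have $|w|=d(a_hb_h)$, and $|v|=d(c+s)\le|s|$ because
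$c\in\F$. Hence $|e|\le\eps\,d(a_hb_h)+\eps(1+\eps)^2S$, which
gives~(\ref{graded}).

If $a=b$, then $a_ha_l+t$ lies between $2a_ha_l$ and $2t$, both of which
round to $2t$. So $s=2t$, and the first term is at most $\eps S$.
\end{proof}

Since $S\le2\eps a_hb_h$, inequality~(\ref{graded}) gives
$|a\otimes b-ab|\le8.02\,\eps^2a_hb_h$. With $ab\ge(1-\eps)^2a_hb_h$, we
obtain
\begin{equation}\label{crude}
|\rho(a,b)|\le8.03\,\eps^2.
\end{equation}
This is weaker than the bound of~\cite{KLM}, but it depends
on~(\ref{graded}) alone. For squares, DblMult has the same leading constant
as the dedicated algorithm mentioned in the introduction.

\begin{lemma}\label{lem-square}
For every double-word number $a$, we have $|\rho(a,a)|\le3.01\,\eps^2$.
\end{lemma}

\begin{proof}
Scale so that $1\le a_h\le2-2\eps$. Then $|a_l|\le\eps$, $|s|\le4\eps$ and
$c\le4-4\eps$, so $|w|,|v|\le2\eps$. By~(\ref{exact}), the absolute error
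is
\[
\Delta=a\otimes a-a^2=-a_l^2+2(t-a_ha_l)+e.
\]

Suppose $|a_ha_l|\ge\eps$. Then $|t-a_ha_l|\le\eps^2$, and both $s=2t$ and
$a_h^2$ are multiples of $4\eps^2$. So $w+v$ is a multiple of $4\eps^2$ of
magnitude at most $4\eps$, and belongs to $\F$. Hence $e=0$ and
$|\Delta|\le3\eps^2$.

Suppose $|a_ha_l|<\eps$. Then $|t-a_ha_l|\le\eps^2/2$. If $a_h^2\le3/2$, we
have $|w|,|v|\le\eps$, so $|e|\le\eps^2$ and $|\Delta|\le3\eps^2$. If
$a_h^2>3/2$, we have $|e|\le2\eps^2$ and $|\Delta|\le4\eps^2$.

In all cases $|\Delta|\le3\eps^2a_h^2\le3\eps^2a^2/(1-\eps)^2$, and the
result follows.
\end{proof}

\subsection{Operands close to 1}

Define
\[
\tau=0.95\sqrt\eps<0.004.
\]
We call a double-word number $a$ \emph{tame, with offset $\alpha$}, if
\[
a_h=1+\alpha,\qquad 0<|\alpha|\le\tau,\qquad |a_l|\le0.51\,\alpha^2.
\]

\begin{lemma}\label{lem-tame}
Let $a$ and $b$ be tame, with offsets $\alpha$ and $\beta$ of the same
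sign. Then:
\begin{enumerate}
\item[(i)] $|\rho(a,b)|\le1.6\,\eps(\alpha+\beta)^2$;
\item[(ii)] $|\rho(a,a)|\le3.34\,\eps\alpha^2$;
\item[(iii)] if $|\alpha+\beta|\le\tau$, then $a\otimes b$ is tame, with
offset $\alpha+\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The offsets are multiples of $2\eps$ if they are positive, and of $\eps$ if
they are negative. In both cases $1+\alpha+\beta\in\F$, so
\[
d(a_hb_h)\le\alpha\beta.
\]
Tameness also gives
\begin{gather*}
|a_lb_l|\le0.51^2\tau^2\alpha\beta\le0.235\,\eps\alpha\beta,\\
S\le0.51\bigl(\alpha^2+\beta^2+\alpha\beta|\alpha+\beta|\bigr)
 \le0.513\,(\alpha^2+\beta^2).
\end{gather*}
By Lemma~\ref{lem-graded},
\[
|a\otimes b-ab|\le
\eps\bigl(1.235\,\alpha\beta+1.545\,(\alpha^2+\beta^2)\bigr),
\qquad
|a\otimes a-a^2|\le3.3\,\eps\alpha^2.
\]
Since $a,b>0.996$, this proves (i) and (ii).

For (iii), let
\[
r=a\otimes b-(1+\alpha+\beta)=\alpha\beta+a_hb_l+a_lb_h+\xi.
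\]
Since $|\alpha|,|\beta|\ge\eps$, we have
$\eps(\alpha^2+\beta^2)\le\alpha\beta|\alpha+\beta|\le\tau\alpha\beta$.
Therefore
\begin{align*}
|r|&\le(1+\eps)\alpha\beta+S+3.01\,\eps S\\
&\le0.51(\alpha^2+\beta^2)+(1+\eps+0.51\tau+1.545\tau)\,\alpha\beta
\ \le\ 0.51(\alpha+\beta)^2.
\end{align*}
In particular $|r|\le0.51\tau^2<\eps/2$. Floating-point numbers near $1$
are at least $\eps$ apart, so the two words of $a\otimes b$ are
$1+\alpha+\beta$ and $r$.
\end{proof}

Write $x=1+\delta$. We will use the following elementary estimates, in
which $k\ge1$ is an integer:
\begin{equation}\label{logs}
|\delta|\le1.002\,|\ln x|\ \text{ if }|\delta|\le\tau,
\qquad
k|\ln x|\ge0.94\sqrt\eps\ \text{ if }k|\delta|>\tau.
\end{equation}
The second follows from $k|\ln x|\ge k\ln(1+|\delta|)\ge\ln(1+\tau)$.

\subsection{Error of algorithm LogPower}

\begin{theorem}\label{thm-main}
For $p\ge16$, every positive $x\in\F$ and every $n\ge1$,
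\[
|\E(x,n)|\le
\min\bigl(1.51\,n\eps^2,\ 5\,\eps^{3/2}|\ln x^n|\bigr)+9\,\nu(n)\eps^2.
\]
\end{theorem}

\begin{proof}
Define $A_0=x$, $A_{j+1}=A_j\otimes A_j$ and $\rho_j=\rho(A_j,A_j)$ for all
$j\ge0$. By induction,
\begin{equation}\label{squares}
\ln\frac{A_k}{x^{2^k}}=2^k\sum_{j<k}2^{-j-1}\rho_j.
\end{equation}
LogPower multiplies together the $A_k$ that correspond to the nonzero bits
of $n$, using $\nu(n)$ calls to DblMult. Summing~(\ref{squares}) over these
$k$ and using~(\ref{crude}), we get
\begin{equation}\label{total}
\E(x,n)=\sum_{j\ge0}\Bigl\lfloor\frac n{2^{j+1}}\Bigr\rfloor\rho_j+R,
\qquad |R|\le8.03\,\nu(n)\eps^2.
\end{equation}
It is therefore enough to prove
\begin{equation}\label{T}
T:=\sum_{j\ge0}2^{-j-1}|\rho_j|\le
\min\bigl(1.51\,\eps^2,\ 5\,\eps^{3/2}|\ln x|\bigr).
\end{equation}
The first squaring is exact, since $s=v=0$ in it. So $\rho_0=0$, and
Lemma~\ref{lem-square} gives $T\le1.51\,\eps^2$. If $|\delta|>\tau$, this
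implies~(\ref{T}), by~(\ref{logs}). If $\delta=0$, then $T=0$.

Now assume $0<|\delta|\le\tau$. Choose $J\ge1$ so that $z=2^J|\delta|$ lies
in $(\tau,2\tau]$. By Lemma~\ref{lem-tame}(iii), $A_j$ is tame with offset
$2^j\delta$ for all $j<J$. We use Lemma~\ref{lem-tame}(ii) for $j<J$ and
Lemma~\ref{lem-square} for $j\ge J$:
\[
T\le1.67\,\eps\delta^2\sum_{j<J}2^j+3.01\,\eps^2\,2^{-J}
\le|\delta|\Bigl(1.67\,\eps z+\frac{3.01\,\eps^2}{z}\Bigr).
\]
The last factor is convex in $z$, and is less than $4.76\,\eps^{3/2}$ at
both $z=\tau$ and $z=2\tau$. With~(\ref{logs}), this proves~(\ref{T}).
\end{proof}

\subsection{Error of other addition chains}

The phenomenon is not tied to this order of the multiplications. An
\emph{addition chain} of length $r$ is a sequence $1=k_0<k_1<\dots<k_r=n$
in which each term after the first is the sum of two earlier terms,
possibly equal. It gives a way to compute $x^n$ with $r$ calls to DblMult.

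\begin{theorem}\label{thm-chain}
For $p\ge16$ and every positive $x\in\F$, the approximation $Y$ to $x^n$
computed along an addition chain of length $r$ satisfies
\[
\bigl|\ln(Y/x^n)\bigr|\le9\,r\,\eps^{3/2}|\ln x^n|.
\]
This remains true if DblMult is replaced by any multiplication that returns
a double-word number and satisfies~(\ref{graded}).
\end{theorem}

\noindent\textbf{Note.} One such multiplication is DWTimesDW2
of~\cite{JMP}. Up to the order of the operands, it returns
Fast2Sum$(c,\RN(w+s))$, and the proof of~(\ref{graded}) applies with $s$ in
place of $v$.

\begin{proof}
If $x=1$, all products are exact. Otherwise, let $\rho$ be the error of the
step that produces the $k$th power. We claim that
$|\rho|\le9\,\eps^{3/2}k|\ln x|$. If $k|\delta|>\tau$, this follows
from~(\ref{crude}) and~(\ref{logs}). If $k|\delta|\le\tau$, then by
Lemma~\ref{lem-tame}(iii) and induction both operands are tame, and their
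offsets add up to $k\delta$. Lemma~\ref{lem-tame}(i) gives
$|\rho|\le1.6\,\eps\tau k|\delta|$, and the claim follows
from~(\ref{logs}).

Unfold the chain into a binary tree with $n$ leaves. The total error is the
sum of the errors at the internal nodes. The nodes that compute the $k$th
power are roots of disjoint subtrees with $k$ leaves, so there are at most
$n/k$ of them. Each of the $r$ steps thus contributes at most
$9\,\eps^{3/2}n|\ln x|$. Inequality~(\ref{crude}) and parts (i) and (iii)
of Lemma~\ref{lem-tame} were all deduced from~(\ref{graded}), which proves
the last assertion.
\end{proof}

\section{Faithful rounding}

We use a standard criterion: if $y>0$ and $|\hat y-y|<\eps y/2$, then
$\RN(\hat y)$ is a faithful rounding of $y$. Indeed, let $f_-\le y\le f_+$
be the two directed roundings of $y$. Then
$f_-(1-\eps/2)<\hat y<f_+(1+\eps/2)$. Each positive $f\in\F$ is at least
$\eps f$ away from its neighbours, so $f_-\le\RN(\hat y)\le f_+$.

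\begin{theorem}\label{thm-faithful}
Let $p\ge16$. For every positive $x\in\F$ and every $n\ge1$ such that
\[
|\log_2x^n|\le2^{p/2-3},
\]
the word $h=\RN(h+l)$ returned by LogPower is a faithful rounding of $x^n$.
\end{theorem}

\begin{proof}
The case $x=1$ is trivial. Otherwise $|\ln x|\ge\eps$, so
$n\le\eps^{-3/2}/8$ and $\nu(n)\le3p/2$. Theorem~\ref{thm-main} gives
\[
|\E(x,n)|\le\Bigl(\frac{5\ln2}{8}+13.5\,p\,\eps\Bigr)\eps<0.44\,\eps,
\]
and the criterion applies.
\end{proof}

The hypothesis holds throughout the normal range of each format in
Table~\ref{tab}. In these formats, no restriction on $n$ is needed. (Half
precision, with $p=11$, is not covered.)

\begin{table}[h]
\centering
\begin{tabular}{|l|r|r|r||r|r|}
\hline
format & $p$ & $|\log_2x^n|\le$ & largest $n$ & $6n\eps^2$
 & Theorem~\ref{thm-main}\\
\hline\hline
single          & 24  & 128   & $2^{30.4}$  & 14.9 & 27.2\\
double          & 53  & 1024  & $2^{62.4}$  & 40.9 & 67.7\\
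double-extended & 64  & 16384 & $2^{77.4}$  & 47.9 & 80.2\\
quadruple       & 113 & 16384 & $2^{126.4}$ & 96.9 & 153.7\\
\hline
\end{tabular}
\caption{The last two columns give $-\log_2$ of the old and new error
bounds, taken over all $x\ne1$ and $n$ with $x^n$ in the normal range.
Logarithms are truncated to one decimal.}
\label{tab}
\end{table}

Two further consequences hold in double precision, for results in the
normal range:
\begin{itemize}
\item the word $h$ is within $0.50004$ units in the last place of $x^n$;
\item by Theorem~\ref{thm-chain}, every addition chain of length at most
$7000$ gives a faithful result, since $9\cdot7000\cdot710\cdot2^{-26.5}<0.48$.
\end{itemize}

\section{Lower bounds}

\subsection{Optimality of the bound for LogPower}

To obtain a large final error, we must create an error of order $\eps^2$
and prevent the later squarings from cancelling it. We choose $x$ so that
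one computed power lies on a grid that the exact power misses by a third of
a step. The next seven squarings are almost exact, and the remaining ones
have too little weight to compensate.

\begin{theorem}\label{thm-lower}
Let $p\ge53$ and $z=2^{1-\lfloor p/2\rfloor}$. Let $J$ be an integer with
$30\le2J\le\lceil p/2\rceil+3$, for instance $J=15$, and let
$x=1+2^{-J}z$. Then for every $n\ge1$,
\[
|\E(x,n)|\ge\tfrac17\,\eps^{3/2}\ln x^n-12\,\nu(n)\eps^2.
\]
If $p$ is odd, $1/7$ can be replaced by $1/5$.
\end{theorem}

\begin{proof}
We keep the notation $A_j$, $\rho_j$, and define
$\sigma=\sum_{j\ge0}2^{-j-1}\rho_j$. Since
$\sum_{j\ge0}\lfloor n/2^{j+1}\rfloor=n-\nu(n)$, equation~(\ref{total}) and
Lemma~\ref{lem-square} give
\begin{equation}\label{drift}
|\E(x,n)-n\sigma|\le12\,\nu(n)\eps^2.
\end{equation}
We must bound $|\sigma|$ from below. Let $M=2^J$, $\delta=z/M$ and
$g=\eps z^2/4$. We have $z\le2^{-25}$, and
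\[
(z^2,g)=(4\eps,\eps^2)\ \text{ for even $p$},\qquad
(z^2,g)=(8\eps,2\eps^2)\ \text{ for odd $p$}.
\]

\emph{The iterates near index $J$.} For $-1\le i\le6$, let $y=2^iz$ and
write
\[
A_{J+i}=1+y+\frac{y^2}2+r_i.
\]
By~(\ref{squares}) and~(\ref{T}), $A_{J+i}$ is within $6\eps^{3/2}y$ of
$x^{2^{J+i}}$. The binomial expansion of this power then gives
$|r_i|\le y\delta/2+y^3/5+6\eps^{3/2}y$. Here $y\delta/2\le2^{i-13}\eps$
and $y^3\le2^{i+12}z^3\le2^{i-10}\eps$, so
\begin{equation}\label{ri}
|r_i|\le2^{i-11}\eps.
\end{equation}

\emph{The error in $A_J$.} Consider the squaring of $a=A_{J-1}$. The number
$1+z/2+z^2/8$ is at distance $z^2/8$ from $\F$, so $|a_l|>z^2/16$
by~(\ref{ri}). Hence $|t|\ge z^2/16$, and $s=2t$ is a multiple of $g$. So
is $a_h^2\in4\eps^2\Z$. The remaining operations of DblMult preserve this
property, and therefore $A_J\in g\Z$.

Now expand $x^M=\sum_k\binom Mk\delta^k$. The terms with $k\le2$ are in
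$4\eps^2\Z\subset g\Z$. The term with $k=3$ is a multiple of $M\delta^3$,
because $(M-1)(M-2)/6$ is an integer. The upper bound on $J$ says that
$M\delta^3$, a power of $2$, is at least $g$. So this term is also in
$g\Z$. The sum of the remaining terms lies between $(1-6/M)z^4/24$ and
$(1+z)z^4/24$, and $z^4/24$ equals $2g/3$ or $4g/3$. It follows that
$|A_J-x^M|\ge0.333\,g$, whence
\begin{equation}\label{third}
\bigl|\ln(A_J/x^M)\bigr|\ge0.33\,g.
\end{equation}

\emph{The later errors.} For $0\le i\le6$, the number $f=1+y+y^2/2$ is in
$\F$. By~(\ref{ri}), the two words of $A_{J+i}$ are $f$ and $r_i$. Since
$1+2y+2y^2\in\F$, we have $d(f^2)\le y^3+y^4/4\le1.01\cdot2^{i-10}\eps$. By
Lemma~\ref{lem-graded}, the absolute error in squaring $A_{J+i}$ is at most
\[
r_i^2+\eps\,d(f^2)+4.02\,\eps f|r_i|\le6.1\cdot2^{i-11}\eps^2.
\]
Thus $|\rho_{J+i}|\le7\cdot2^{i-11}\eps^2$. Using Lemma~\ref{lem-square}
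for $i\ge7$, we obtain
\begin{equation}\label{later}
\sum_{i\ge0}2^{-i-1}|\rho_{J+i}|
\le\Bigl(\frac{49}{2^{12}}+\frac{3.01}{2^7}\Bigr)\eps^2<0.04\,g.
\end{equation}

By~(\ref{squares}),
$M\sigma=\ln(A_J/x^M)+\sum_{i\ge0}2^{-i-1}\rho_{J+i}$. So (\ref{third})
and~(\ref{later}) give
\[
|\sigma|\ge0.29\,g/M=0.0725\,\eps z\delta.
\]
This is at least $0.145\,\eps^{3/2}\ln x$, and at least
$0.205\,\eps^{3/2}\ln x$ for odd $p$. We conclude with~(\ref{drift}).
\end{proof}

\noindent\textbf{Notes:}
\begin{enumerate}
\item In double precision, take $x=1+2^{-40}$ and $n=2^{49}$. Then
$x^n\approx e^{512}$ is in range, and the relative error exceeds $2^{-73}$.

\item For $p\ge53$, Theorem~\ref{thm-faithful} becomes false if $2^{p/2-3}$
is replaced by $2^{p/2+7}$. Take $x$ as in Theorem~\ref{thm-lower}, and let
$n$ be the smallest power of $2$ with $\ln x^n\ge28/\sqrt\eps$. Then
$\log_2x^n<81\cdot2^{p/2}$ and $|\E|\ge4\eps-12\eps^2$. If $h$ were
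faithful, we would have
$|\E|\le|\ln(h/x^n)|+|\ln(1+l/h)|\le3.01\,\eps$.
\end{enumerate}

\subsection{Comparison with quadruple precision}

A pair of double-precision numbers is usually regarded as a substitute for
a $106$-bit format. For powering, its worst case is better than that of a
correctly rounded $113$-bit format, in which the second half of the
significand has a fixed position.

\begin{theorem}\label{thm-quad}
In double precision, LogPower has relative error less than
$0.31\cdot2^{-66}$ whenever $x^n$ is in the normal range. For the in-range
input $x=1+2^{-52}$, $n=2^{61}$, repeated squaring with rounding to nearest
in precision $113$ has relative error greater than $0.31\cdot2^{-66}$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm-main}, because
$5\cdot710\cdot2^{-79.5}<0.307\cdot2^{-66}$, and $\nu(n)\le63$ if $x\ne1$.

For the second, let $\delta=2^{-52}$, and let $G=2^{-112}$ be the spacing
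of the $113$-bit numbers in $[1,2]$. Let $B_j$ be the value after $j$
squarings. With $y=2^j\delta$ and $q_j=y(y-\delta)/2\in G\Z$, write
$B_j=1+y+q_j+\gamma_j$. Then $\gamma_0=0$, and
\[
B_j^2=1+2y+q_{j+1}+2\gamma_j+y^3+R_j,\qquad
R_j=-y^2\delta+2y\gamma_j+(q_j+\gamma_j)^2.
\]
If $j\le14$ and $\gamma_j=0$, then $y^3\le G/4$ and $0\le y^3+R_j<G/2$, so
$\gamma_{j+1}=0$. Hence $\gamma_{15}=0$, and
\[
x^{2^{15}}-B_{15}\ge\binom{2^{15}}3\delta^3>0.333\,G,
\qquad
\ln\bigl(B_{15}/x^{2^{15}}\bigr)<-0.33\,G.
\]

For $15\le j\le20$, we have $y^3\in G\Z$. Suppose that $\gamma_j\in G\Z$
and $0\le\gamma_j\le y^3$. The last two terms of $R_j$ are then
nonnegative, with sum at most $3y^4<y^2\delta$. So
$|R_j|\le y^2\delta=2^{2j-156}<G/2$, and the rounding removes exactly
$R_j$. Thus $\gamma_{j+1}=2\gamma_j+y^3$, which carries the hypothesis to
$j+1$. The logarithmic error of this squaring is at most $2^{2j-156}$.

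For $j\ge21$, each logarithmic error is at most $1.01\cdot2^{-113}$.
Weighting these errors as in~(\ref{squares}), we find
\[
2^{-46}\ln\frac{B_{61}}{x^{2^{61}}}
<-0.33\,G+\sum_{j=15}^{20}2^{j-142}+1.01\cdot2^{-119}<-0.32\,G.
\]
Since $2^{46}G=2^{-66}$, the result follows.
\end{proof}

\section*{Conclusion}

Barring intermediate underflow and overflow, the error of LogPower can be
bounded in terms of the size of the result alone, up to a negligible term.
The algorithm is faithful for all positive exponents over the whole normal
range of the single, double, double-extended and quadruple formats. For
$p\ge53$, faithfulness is first lost when $|\log_2x^n|$ is of order
$2^{p/2}$, and the best constant in front of $\eps^{3/2}|\ln x^n|$ lies
between $1/7$ and $5$. We have not determined that constant, and our bounds
do not imply correct rounding.

\begin{thebibliography}{9}

\bibitem{Gra} S.~Graillat. Accurate floating-point product and
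exponentiation. \emph{IEEE Transactions on Computers}, 58(7):994--1000,
2009.

\bibitem{GLM} S.~Graillat, V.~Lef\`evre, and J.-M. Muller. On the maximum
relative error when computing $x^n$ in floating-point arithmetic.
arXiv:1402.2991, 2014.

\bibitem{JMP} M.~Joldes, J.-M. Muller, and V.~Popescu. Tight and rigorous
error bounds for basic building blocks of double-word arithmetic.
\emph{ACM Transactions on Mathematical Software}, 44(2), 2017.

\bibitem{KLLLM} P.~Kornerup, C.~Lauter, V.~Lef\`evre, N.~Louvet, and J.-M.
Muller. Computing correctly rounded integer powers in floating-point
arithmetic. \emph{ACM Transactions on Mathematical Software}, 37(1), 2010.

\bibitem{KLM} P.~Kornerup, V.~Lef\`evre, and J.-M. Muller. Computing
integer powers in floating-point arithmetic. LIP Research Report RR2007-23,
arXiv:0705.4369, 2007.

\bibitem{MR} J.-M. Muller and L.~Rideau. Formalization of double-word
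arithmetic, and comments on ``Tight and rigorous error bounds for basic
building blocks of double-word arithmetic''. \emph{ACM Transactions on
Mathematical Software}, 48(1), 2022.

\bibitem{SJ} F.~Stloukal and F.~J\'ez\'equel. Lord of the precision, the
two floats: double-word arithmetic for complex numbers. arXiv:2611.08371,
2026.

\end{thebibliography}
\end{document}
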